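\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lev}[1]{\langle #1\rangle}
\newcommand{\dom}{\trianglerighteq}

\title{\bf Stable Matching Representations of\\ Population Monotonic Allocation Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Fang and Du described the integral population monotonic allocation schemes (PMAS-es) of vertex cover games by stable matchings. We study such descriptions for arbitrary games. Let each player own some applicants in a one-to-one market with strict preferences and pay one unit for each of them that is matched. We show that a rational scheme is a PMAS if and only if it arises in this way after scaling and adding a constant for each player. Our main theorem determines when the constants can be omitted: some positive multiple of a nonnegative rational scheme arises from a market if and only if the scheme satisfies one explicit inequality for every submodular function on families of coalitions. This gives a min-max formula for the least number of owned applicants per unit of scale. For some submodular games with $n$ players and unit individual costs, this number is $2^{\Omega(n)}$ for every rational PMAS, which is optimal up to the constant in the exponent. It is also $2^{\Omega(n)}$ for some extreme PMAS of the vertex cover game on a star.
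\end{abstract}

\section{Introduction}

Agents who are served jointly must agree on how to divide the cost. The core of a cooperative game consists of the divisions under which no group pays more than it would pay alone. It does not say what happens to the shares while the group is being formed. For this purpose Sprumont \cite{Spru90} introduced population monotonic allocation schemes (PMAS-es), which divide the cost of every coalition so that no share goes up when a newcomer arrives.

Sprumont characterized the games with a PMAS by a decomposition into games with a veto player, and Norde and Reijnierse \cite{NordReij02} described them by linear inequalities. Much of the later work treats one class of combinatorial games at a time, including spanning tree games \cite{NordMore04}, coloring games \cite{HameMiqu14}, matching and assignment games \cite{XiaoFang21,Soly22}, and independent set games \cite{WangXiao22}. Our starting point is the paper of Xiao, Fang and Du \cite{XFD20} on the vertex cover games of Deng et al.\ \cite{DengIbar99}. They found the graphs for which a PMAS exists, and showed that every integral PMAS is obtained by fixing preferences once and computing a stable matching for each coalition. They also noted that non-integral extreme PMAS-es exist even for stars. These lie outside their description.

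This suggests a general question. Totally balanced games are explained by exchange markets \cite{ShapShub69} and by network flows \cite{KalaZeme82}. Is population monotonicity explained in the same way by stable matchings? We work in a model in which every choice of preferences yields a PMAS. Players own applicants in a one-to-one market with strict preferences, a coalition sends its applicants to the market, and each player pays for those of its applicants that are matched. The market may also contain applicants that belong to nobody. Our results are the following.

\begin{itemize}
\item[--] A rational game has a PMAS if and only if it is strategically equivalent to the game of a market. More precisely, the integral PMAS-es are exactly the schemes generated by markets, up to an additive constant for each player (Theorem \ref{thm:universal}). This step is elementary.
\item[--] Our main result characterizes the schemes that markets generate without added constants, both exactly (Theorem \ref{thm:exact}) and up to scaling (Theorem \ref{thm:dual}). The latter condition is one inequality for each submodular function on families of coalitions. Restricted to cut functions, the same inequality says precisely that the scheme is a PMAS of a monotonic game.
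\item[--] For a rational PMAS, the least number of owned applicants per unit of scale satisfies a min-max formula (Theorem \ref{thm:minmax}). Over monotonic games with $n$ players and unit individual costs its worst value is $2^{\Theta(n)}$. The lower bound holds simultaneously for all rational PMAS-es of a suitable submodular game (Theorem \ref{thm:lower}).
\item[--] For the vertex cover game on a star with $n$ edges, some extreme PMAS needs $2^{\Omega(n)}$ owned applicants per unit of scale (Theorem \ref{thm:extreme}). On the other hand, every rational PMAS within $1/(5n^3)$ of the equal split is generated after scaling alone (Theorem \ref{thm:ball}).
\end{itemize}

A scheme with values in $\{0,1\}$ is a choice function. Hence Theorem \ref{thm:exact} also says which choice functions can be simulated by a marriage market. This is an ordinal version of a question about the endowed assignment valuations of Hatfield and Milgrom \cite{HatfMilg05}, which Ostrovsky and Paes Leme \cite{OstrPaes15} showed to be a proper subclass of the gross substitutes valuations.

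Several of our tools come from circuit complexity. Mayr and Subramanian \cite{MayrSubr92,Subr94} and Feder \cite{Fede92} treated stable matchings as fixed points of networks of gates. Robere and Zuiddam \cite{RobeZuid21} proved that amortized comparator circuits are dual to submodular complexity measures, and studied circuits that borrow and return catalysts. Our min-max formula parallels their duality. The additional point in Theorem \ref{thm:exact} is that a market needs no catalysts from outside: they can be fed back in cycles, and the rural hospitals theorem forces the correct outcome. The role of cut functions corresponds to a theorem of \v{Z}ivn\'y, Cohen and Jeavons \cite{ZivnCohe09}, who also separated their inequalities from those of general submodular functions. Our lower bound uses Razborov's rank measure \cite{Razb90}, and adapts the method of \cite{RobePita16,PitaRobe17,PitaRobe18} to linear dependence. Lemma \ref{lem:slice} is a monotone relative of Razborov's linear bound on submodular measures \cite{Razb92}.

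Section \ref{sec:prel} fixes the terminology. Section \ref{sec:universal} characterizes population monotonicity by markets. Section \ref{sec:dual} contains the main theorem and the min-max formula, and Section \ref{sec:lower} proves the exponential lower bound. Section \ref{sec:star} returns to vertex cover games. Section \ref{sec:ending} discusses limitations and open questions.

\section{Preliminaries}
\label{sec:prel}

We recall the notions needed from game theory and matching theory, and then set up a notation for uncrossing arguments.

\subsection{Games and schemes}

A \emph{game} $\Gamma=(N,\gamma)$ consists of a set $N$ of $n$ players and a cost function $\gamma:2^N\to\mathbb{R}$ with $\gamma(\emptyset)=0$. Subsets of $N$ are \emph{coalitions}. The game is \emph{monotonic} if $\gamma$ is nondecreasing, and \emph{submodular} if $\gamma(S)+\gamma(T)\ge\gamma(S\cap T)+\gamma(S\cup T)$ for all $S,T$.

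A \emph{scheme} is a vector $\ba=(a_{S,i})_{i\in S\subseteq N}$. Its game is given by $\gamma(S)=\sum_{i\in S}a_{S,i}$. The scheme is a \emph{PMAS} of this game if $a_{S,i}\ge a_{T,i}$ whenever $i\in S\subseteq T$. We write $\mathcal{P}(\Gamma)$ for the set of PMAS-es of $\Gamma$, and call $\Gamma$ \emph{population monotonic} if this set is nonempty. Games and schemes are \emph{rational} or \emph{integral} if their values are.

For a scheme $\ba$ and a player $i$, put
\[
w_i=\max_{S\ni i}a_{S,i},\qquad
r_i(S)=\begin{cases}w_i-a_{S,i}&\text{if } i\in S,\\ 0&\text{otherwise.}\end{cases}
\]
We call $r_i$ the \emph{saving} of $i$. For every coalition $S$,
\begin{equation}\label{eq:conserve}
\gamma(S)+\sum_{i\in N}r_i(S)=\sum_{i\in S}w_i .
\end{equation}
The scheme is a PMAS if and only if all savings are nondecreasing, and then $w_i=\gamma(\{i\})$.

For a positive integer $q$ and $\bc\in\mathbb{Q}^N$, let $q\ba+\bc$ be the scheme with entries $qa_{S,i}+c_i$. Its savings are $qr_i$. Its game $S\mapsto q\gamma(S)+\sum_{i\in S}c_i$ is said to be \emph{strategically equivalent} to $\Gamma$.

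\subsection{Markets}

Consider a finite bipartite graph whose two sides are called \emph{applicants} and \emph{positions}, and in which every vertex has a strict preference order on its incident edges. A matching is \emph{stable} if every edge outside it has an endpoint that is matched by an edge it prefers. The Gale-Shapley algorithm always finds a stable matching \cite{GaleShap62}. Part (i) of the next lemma is known as the rural hospitals theorem.

\begin{lemma}[see \cite{GaleSoto85,RothSoto90}]\label{lem:rural}
\emph{(i)} All stable matchings cover the same vertices.
\emph{(ii)} An applicant that is unmatched in the stable matchings remains so when further applicants are added.
\end{lemma}

A \emph{market} on $N$ is such a graph together with a partition of the applicants into possibly empty sets $A_i$ ($i\in N$) and $R$. Player $i$ \emph{owns} the applicants in $A_i$, and those in $R$ are \emph{residents}. For a coalition $S$, delete the applicants owned by players outside $S$ and take a stable matching. Let $a_{S,i}$ be the number of matched applicants in $A_i$. By Lemma \ref{lem:rural}(i) this number is well defined. We say that the market \emph{generates} $\ba$, and call the game of $\ba$ a \emph{stable matching game}.

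\begin{example}\label{ex:vc}
In the vertex cover game on a graph, the players are the edges and $\gamma(S)$ is the least number of vertices covering $S$. By \cite{XFD20}, a PMAS exists exactly when every component is a star or consists of two stars whose centers are joined by an edge, called the free rider. An integral PMAS orders the pendant edges at each center and charges the first one present. It charges a free rider only when no adjacent edge is present.

These schemes are generated by markets with one applicant per player. Turn each center into a position, and each pendant edge into an applicant that accepts only this position. For a free rider joining centers $p_1$ and $p_2$, add a position $p_3$ and a resident with preference list $p_2,p_1,p_3$. The applicant of the free rider accepts only $p_1$. Both centers rank the resident below their pendant edges, and $p_1$ ranks the free rider last.
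\end{example}

\subsection{Uncrossing}

Let $\Omega=2^N$. Subsets of $\Omega$ are called \emph{families}, and $\one_Y$ is the indicator function of a family $Y$. Put $X_i=\{S\in\Omega: i\in S\}$. A \emph{test function} is a submodular function $h:2^\Omega\to\mathbb{R}$ with $h(\emptyset)=0$. Note that its arguments are families of coalitions. Its Lov\'asz extension \cite{Lova83} to functions $f:\Omega\to\mathbb{R}_{\ge0}$ is
\[
\hat h(f)=\int_0^\infty h(\{f\ge\tau\})\,d\tau .
\]

We use formal integer combinations of symbols $[Y]$, one for each nonempty family, and set $[\emptyset]=0$. For $f:\Omega\to\mathbb{Z}_{\ge0}$ and families $Y,Z$, let
\[
\lev{f}=\sum_{k\ge1}[\{f\ge k\}],\qquad
\delta(Y,Z)=[Y]+[Z]-[Y\cap Z]-[Y\cup Z].
\]
Write $\alpha\dom\beta$ if $\alpha-\beta$ is a finite, possibly empty, sum of terms $\delta(Y,Z)$. This relation is transitive and compatible with addition. A test function extends linearly to formal combinations. Then $h(\lev f)=\hat h(f)$, and $\alpha\dom\beta$ implies $h(\alpha)\ge h(\beta)$. Also $\lev{qf}=q\lev f$ for positive integers $q$. The following fact is standard.

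\begin{lemma}\label{lem:sort}
Any families $Y_1,\dots,Y_m$ satisfy $\sum_j[Y_j]\dom\lev{\sum_j\one_{Y_j}}$. Consequently $\hat h(f+g)\le\hat h(f)+\hat h(g)$ for every test function $h$ and all nonnegative rational $f,g$.
\end{lemma}

\begin{proof}
As long as two of the families are incomparable, replace them by their intersection and union. This subtracts a term $\delta(Y,Z)$, preserves $\sum_j\one_{Y_j}$, and increases $\sum_j|Y_j|^2$. The process ends with a chain, whose nonempty members are the level sets of $\sum_j\one_{Y_j}$. For the second statement, scale $f$ and $g$ to be integral and apply the first to their level sets.
\end{proof}

\section{A characterization of population monotonicity by markets}
\label{sec:universal}

In this section we show that markets generate all integral PMAS-es when additive constants are allowed. As in Sprumont's decomposition \cite{Spru90}, we treat one level set of one saving at a time.

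\begin{lemma}\label{lem:gadget}
Let $Y\subseteq X_i$ be an upward closed family with $\{i\}\notin Y$. There is a market without residents in which $i$ owns one applicant and every other player owns at most $2^{n-1}$, with the following property. For every coalition $S$, the applicant of $i$ is present and unmatched exactly when $S\in Y$, and all other applicants that are present are matched.
\end{lemma}

\begin{proof}
Create a position $p$. The applicant of $i$ accepts only $p$, and $p$ ranks it last. For each minimal member $\{i,j_0,j_1,\dots,j_l\}$ of $Y$, where $l\ge0$, create new positions $p_0,\dots,p_l$. Give $j_0$ an applicant, called a runner, with preference list $p_1,\dots,p_l,p,p_0$. For $1\le s\le l$, give $j_s$ an applicant that accepts only $p_s$ and is preferred there to the runner. Position $p$ orders the runners arbitrarily.

Run the Gale-Shapley algorithm for $S$ with applicants proposing. The applicants of $j_1,\dots,j_l$ are never rejected, and a runner is matched at worst to its own position $p_0$. The runner proposes to $p$ exactly when $j_0,\dots,j_l\in S$. So for $S\ni i$, the applicant of $i$ is rejected exactly when $S$ contains a minimal member of $Y$.
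\end{proof}

\begin{theorem}\label{thm:universal}
An integral scheme $\ba$ is a PMAS if and only if $\ba+\bc$ is generated by a market for some $\bc\in\mathbb{Z}^N$. In that case there is such a market without residents in which every player owns at most $2^{n-1}B$ applicants, where $B=\sum_{i}\gamma(\{i\})-\gamma(N)$.
\end{theorem}

\begin{proof}
The ``if'' part is Lemma \ref{lem:rural}(ii). Conversely, let $\ba$ be a PMAS. For every $i$ and $1\le k\le r_i(N)$, Lemma \ref{lem:gadget} applies to the family $\{r_i\ge k\}$. By \eqref{eq:conserve} there are $B$ such pairs $(i,k)$. Take the disjoint union of the resulting markets. For $S\ni i$, exactly $r_i(S)$ applicants of $i$ are unmatched. So $|A_i|-r_i(S)=a_{S,i}+(|A_i|-w_i)$ of them are matched.
\end{proof}

For a rational game, $\mathcal{P}(\Gamma)$ is a rational polyhedron, so it contains a rational point whenever it is nonempty. Clearing denominators gives the following.

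\begin{corollary}
A rational game is population monotonic if and only if some stable matching game is strategically equivalent to it.
\end{corollary}

\section{A dual description of the schemes generated by markets}
\label{sec:dual}

The constants in Theorem \ref{thm:universal} may be huge, whereas Example \ref{ex:vc} needs none. We now determine when they can be omitted. For a nonnegative integral scheme, the condition is
\begin{equation}\label{eq:formal}
\sum_{i\in N}w_i[X_i]\ \dom\ \lev{\gamma}+\sum_{i\in N}\lev{r_i}.
\end{equation}
We prove its necessity and sufficiency in separate lemmas.

\begin{lemma}\label{lem:nec}
Every scheme generated by a market satisfies \eqref{eq:formal}.
\end{lemma}

\begin{proof}
Fix a stable matching $M_S$ for each $S\in\Omega$. For an edge $e$ joining an applicant $u$ to a position $p$, define
\begin{align*}
Y_e&=\{S: u \text{ is present and $M_S$ gives $u$ no edge that $u$ prefers to } e\},\\
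Z_e&=\{S: \text{$M_S$ gives $p$ an edge that $p$ prefers to } e\}.
\end{align*}
By stability, $e\in M_S$ if and only if $S\in Y_e\setminus Z_e$.

Let $P_u$ be the family of coalitions for which $u$ is present, $O_u$ the family for which $u$ is present and unmatched, and $F_p$ the family for which $p$ is matched. If $e$ is the first choice of $u$, then $Y_e=P_u$. If $e'$ follows $e$ in the list of $u$, then $Y_{e'}=Y_e\cap Z_e$, and if $e$ is last then $Y_e\cap Z_e=O_u$. Likewise $Z_e=\emptyset$ if $e$ is the first choice of $p$. If $e'$ follows $e$ in the list of $p$, then $Z_{e'}=Y_e\cup Z_e$, and if $e$ is last then $Y_e\cup Z_e=F_p$. Hence the sum over all edges telescopes:
\[
\sum_e\delta(Y_e,Z_e)=\sum_u\big([P_u]-[O_u]\big)-\sum_p[F_p].
\]
Isolated vertices contribute zero to the right side. Here $\sum_u[P_u]=\sum_i|A_i|[X_i]+|R|[\Omega]$.

The indicators of the families $O_u$ with $u\in A_i$ sum to $(|A_i|-w_i)\one_{X_i}+r_i$. The indicators of all $F_p$ and of the $O_u$ with $u\in R$ sum to $|R|+\gamma$. Since $|A_i|\ge w_i$ and $r_i$ vanishes outside $X_i$, Lemma \ref{lem:sort} gives
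\[
\sum_i|A_i|[X_i]+|R|[\Omega]\ \dom\ \sum_i\big((|A_i|-w_i)[X_i]+\lev{r_i}\big)+|R|[\Omega]+\lev\gamma .
\]
Cancelling equal terms yields \eqref{eq:formal}.
\end{proof}

Relation \eqref{eq:formal} is only an identity between formal sums. It does not provide an order in which the uncrossing steps could be carried out, and the families involved need not be upward closed. The next construction requires neither.

\begin{lemma}\label{lem:suf}
A nonnegative integral scheme satisfying \eqref{eq:formal} is generated by a market in which each player $i$ owns $w_i$ applicants.
\end{lemma}

\begin{proof}
Write the difference of the two sides of \eqref{eq:formal} as $\sum_g\delta(Y_g,Z_g)$. After dropping zero terms, $Y_g$ and $Z_g$ are incomparable for every $g$. We first build a market whose positions, called stations, have one or two seats. Each station has inputs and outputs, which are labeled by families as follows.
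\begin{center}
\begin{tabular}{lccc}
one station for each & seats & inputs & outputs\\ \hline
index $g$ & $2$ & $Y_g,\ Z_g$ & $Y_g\cap Z_g,\ Y_g\cup Z_g$\\
pair $(i,k)$ with $1\le k\le w_i$ & $1$ & $\{r_i\ge k\}$ & $X_i$\\
level $k$ with $1\le k\le\max\gamma$ & $1$ & $\{\gamma\ge k\}$ & none
\end{tabular}
\end{center}
The formal identity says that every nonempty family labels as many outputs as inputs. Fix a label-preserving bijection from the outputs with nonempty labels to the inputs with nonempty labels. No station has an input and an output with the same label. For the stations $(i,k)$, this is because $r_i$ vanishes somewhere on $X_i$.

For every output, create a resident carrying its label. Its first choice, called its home, is the station of that output. If the label is nonempty, its second and last choice is the station of the corresponding input, where it is called a visitor. For every pair $(i,k)$, give player $i$ an applicant that accepts only station $(i,k)$. A station ranks its visitors first in any order, then its owned applicant if it has one, and then the residents whose home it is. At station $g$, the resident labeled $Y_g\cup Z_g$ is last.

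Fix a coalition $S$. Send a resident to its second choice if $S$ belongs to its label, and keep it at home otherwise. Seat the owned applicant $(i,k)$ if $i\in S$ and $r_i(S)<k$. We check the three kinds of stations.
\begin{itemize}
\item[--] Station $g$ receives $\nu=\one_{Y_g}(S)+\one_{Z_g}(S)$ visitors, and exactly its $\nu$ lowest ranked residents leave. Both seats are held by applicants ranked above those who left.
\item[--] Station $(i,k)$ holds its own resident if $i\notin S$, the owned applicant if $i\in S$ and $r_i(S)<k$, and its visitor if $r_i(S)\ge k$. These cases are disjoint and exhaustive.
\item[--] The station of a level $k$ receives at most one applicant.
\end{itemize}
So all capacities are respected. The only applicants who would prefer another outcome are residents away from home and unseated owned applicants. Each of them prefers exactly one station, and that station is filled with applicants it ranks higher. The assignment is therefore stable.

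Now split each two-seat station into two positions with the same preferences, and let every applicant rank the first copy immediately above the second. Giving the first copy to the better occupant yields a stable matching. In it, player $i\in S$ has $w_i-r_i(S)=a_{S,i}$ matched applicants. By Lemma \ref{lem:rural}(i), the same holds in every stable matching for $S$.
\end{proof}

Together the two lemmas give the exact characterization.

\begin{theorem}\label{thm:exact}
A nonnegative integral scheme is generated by a market if and only if it satisfies \eqref{eq:formal}. In that case, $w_i$ applicants for each player $i$ suffice.
\end{theorem}

When scaling is allowed, the condition takes the following dual form.

\begin{theorem}\label{thm:dual}
For a nonnegative rational scheme $\ba$, the following are equivalent.
\begin{itemize}
\item[(i)] For some positive integer $q$, the scheme $q\ba$ is generated by a market.
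\item[(ii)] Every test function $h$ satisfies
\begin{equation}\label{eq:main}
\hat h(\gamma)+\sum_{i\in N}\hat h(r_i)\ \le\ \sum_{i\in N}w_i\,h(X_i).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Both sides of \eqref{eq:main} scale linearly with $\ba$. So (i) implies (ii) by applying $h$ to \eqref{eq:formal} for $q\ba$. For the converse we may assume that $\ba$ is integral. Let $\Delta$ be the left side of \eqref{eq:formal} minus the right side. By (ii), every linear functional that is nonnegative on all $\delta(Y,Z)$ is nonnegative on $\Delta$. By Farkas' lemma, $\Delta$ is a nonnegative rational combination of the $\delta(Y,Z)$. Hence $q\Delta\dom0$ for some positive integer $q$. This is \eqref{eq:formal} for $q\ba$, and Theorem \ref{thm:exact} applies.
\end{proof}

Population monotonicity is the part of this condition that involves two coalitions at a time. For $S,T\in\Omega$, the \emph{cut function} $h_{S,T}$ is the test function with $h_{S,T}(Y)=1$ if $S\in Y$ and $T\notin Y$, and $h_{S,T}(Y)=0$ otherwise. The next statement is the analogue for schemes of \cite[Theorem 3.6]{ZivnCohe09}.

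\begin{proposition}
A nonnegative scheme is a PMAS of a monotonic game if and only if \eqref{eq:main} holds for all cut functions.
\end{proposition}

\begin{proof}
For $h_{S,T}$, inequality \eqref{eq:main} reads
\[
(\gamma(S)-\gamma(T))^++\sum_i(r_i(S)-r_i(T))^+\le\sum_{i\in S\setminus T}w_i .
\]
The cases $S\subseteq T$ say that $\gamma$ and all $r_i$ are nondecreasing. Conversely, suppose that they are. Replacing $T$ by $S\cap T$ does not decrease the left side, and by \eqref{eq:conserve} it makes the two sides equal.
\end{proof}

\begin{example}
Let $N=\{0,1,2,3,4\}$. Players $1,\dots,4$ always pay $1$. Player $0$ pays nothing if the coalition contains $\{1,2\}$, $\{2,3\}$ or $\{3,4\}$, and pays $1$ otherwise. This is a PMAS of a monotonic game. Identify each coalition $\{0,i,j\}$ with the edge $ij$ of $K_4$, and let $h(Y)$ be the rank, in the cographic matroid of $K_4$, of the set of edges lying in $Y$. Stars with three edges have rank $2$. The path $\{12,23,34\}$, its complement and the whole edge set have rank $3$. So the right side of \eqref{eq:main} is $3+4\cdot2=11$, while $\hat h(\gamma)+\hat h(r_0)=9+3=12$. No positive multiple of this scheme is generated by a market.
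\end{example}

We next measure how many applicants the players need. A \emph{representation} of a rational PMAS $\ba$ is a market, together with a positive integer $q$, such that the market generates $q\ba+\bc$ for some $\bc\in\mathbb{Q}^N$. Its \emph{load} is $\frac1q\sum_i|A_i|$. Residents and positions are not counted.

\begin{theorem}\label{thm:minmax}
Every rational PMAS $\ba$ has a representation of least load, and this load equals
\[
\kappa(\ba)=\max\Big\{\sum_{i\in N}\hat h(r_i)\ :\ h\text{ is a test function},\ h\ge0,\ h(X_i)\le1\text{ for all }i\Big\}.
\]
\end{theorem}

\begin{proof}
A representation exists by Theorem \ref{thm:universal}. Consider any representation and any feasible $h$. The generated scheme has savings $qr_i$, and its largest share for $i$ is at most $|A_i|$. Applying \eqref{eq:main} to it and dropping the nonnegative first term gives $q\sum_i\hat h(r_i)\le\sum_i|A_i|$. So the maximum is finite and is at most every load.

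The maximum is a rational linear program in the variables $h(Y)$. Take a rational optimal dual solution and clear denominators. We obtain a positive integer $q$ with all $qr_i$ integral, nonnegative integers $m_i$ with $\sum_im_i=q\kappa(\ba)$, and a list of families $Y_j$, coming from the constraints $h\ge0$, such that
\begin{equation}\label{eq:junk}
\sum_im_i[X_i]\ \dom\ \sum_i\lev{qr_i}+\sum_j[Y_j].
\end{equation}
Applying the cut function $h_{N,N\setminus\{i\}}$ gives $m_i\ge qr_i(N)$. Hence $a'_{S,i}=m_i-qr_i(S)$ defines a nonnegative integral scheme of the form $q\ba+\bc$. Its largest shares are $m_i$ and its savings are $qr_i$. Let $\gamma'$ be its cost function. The linear map $[Y]\mapsto\one_Y$ sends every $\delta(Y,Z)$ to zero, so \eqref{eq:junk} and \eqref{eq:conserve} give $\sum_j\one_{Y_j}=\gamma'$. By Lemma \ref{lem:sort}, the scheme $\ba'$ satisfies \eqref{eq:formal}. Lemma \ref{lem:suf} now gives a representation of load $\kappa(\ba)$.
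\end{proof}

\section{Submodular games with exponential load}
\label{sec:lower}

For a monotonic game with $\gamma(\{i\})=1$ for all $i$, Theorem \ref{thm:universal} gives $\kappa(\ba)\le n^22^{n-1}$ for every rational PMAS. If a multiple of $\ba$ is generated without constants, then $\kappa(\ba)\le n$ by Theorem \ref{thm:exact}. We show that exponential load can be unavoidable even for the rank function of a matroid, whichever PMAS is chosen. We start with a standard expansion estimate.

\begin{lemma}\label{lem:expander}
Let $t$ be a positive integer, $\ell=3\cdot10^5\,t$ and $m=30\ell$. There are nonempty sets $J_1,\dots,J_m\subseteq\{1,\dots,\ell\}$ of size at most $5$ with the following property. For every $Q\subseteq\{1,\dots,m\}$ with $|Q|\le t$, the symmetric difference $J_Q$ of the sets $J_v$ \emph{($v\in Q$)} has at least $|Q|$ elements.
\end{lemma}

\begin{proof}
For each $v$, draw five elements uniformly and independently, and let $J_v$ consist of those drawn an odd number of times. Fix $Q$ of size $s\ge1$ and reveal its $5s$ draws in order. Each draw repeats an earlier one with conditional probability at most $5s/\ell$. If there are at most $2s$ repeats, then at least $5s-4s=s$ elements are drawn exactly once, and these lie in $J_Q$. So the probability that some $Q$ fails is at most
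\[
\sum_{s=1}^t\Big(\frac{em}{s}\Big)^s2^{5s}\Big(\frac{5s}{\ell}\Big)^{2s}
=\sum_{s=1}^t\Big(\frac{24000\,e\,s}{\ell}\Big)^s\le\sum_{s\ge1}4^{-s}<1. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:matroid}
There is a constant $\varepsilon>0$ such that for all sufficiently large $n$ there are a loopless binary matroid on an $n$-element set $N$ and a test function $h\ge0$ with
\[
h(\Omega)=0,\qquad h(X_i)\le1\ \text{ for all } i,\qquad h(D)\ge2^{\varepsilon n},
\]
where $D$ is the family of dependent sets.
\end{lemma}

\begin{proof}
Take $t,\ell,m$ and the sets $J_v$ from Lemma \ref{lem:expander}.

\emph{The matroid.} Let $V=(\mathbb{F}_2^{29})^\ell$. A vector $x\in V$ consists of blocks $x_1,\dots,x_\ell$, and $x\cdot z$ is the standard bilinear form. Write $x^J$ for $x$ with the blocks outside $J$ set to zero. Let $E$ be the $m\times\ell$ incidence matrix of the sets $J_v$ over $\mathbb{F}_2$. Since $m-\ell=29\ell$, there is an $m\times29\ell$ matrix $W$ whose columns are linearly independent modulo the column space of $E$. We regard its rows $W_v$ as vectors in $V$. Put
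\[
N=\{(v,y):1\le v\le m,\ y\in V,\ y=y^{J_v}\},\qquad \varphi(v,y)=W_v+y .
\]
For $x\in V$, let $B_x=\{(v,x^{J_v}):1\le v\le m\}$. We claim that $\varphi(B_x)$ spans $V$. If $z$ is orthogonal to $\varphi(B_x)$, then $Wz=E\theta$, where $\theta_j=x_j\cdot z_j$. By the choice of $W$, this forces $z=0$.

Call $S\subseteq N$ independent if $\varphi(N\setminus S)$ spans $V$. This defines the dual of the matroid represented by $\varphi$, so it is binary. The sets $I_x=N\setminus B_x$ are independent. Every element lies in some $I_x$, because the sets $J_v$ are nonempty, so there are no loops. For $z\ne0$, the set $C_z=\{i\in N:\varphi(i)\cdot z=1\}$ is dependent.

\emph{The test function.} Let $V^*$ be the set of vectors all of whose blocks are nonzero. Then $|V^*|=\rho^\ell$ with $\rho=2^{29}-1$. Define a real matrix with rows $z\in V^*$ and columns $x\in V$ by
\[
\Phi=\sum_{|Q|\le t}\Phi_Q,\qquad
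\Phi_Q(z,x)=(-1)^{x\cdot z}\prod_{v\in Q}(-1)^{(W_v+x^{J_v})\cdot z},
\]
where $Q$ ranges over subsets of $\{1,\dots,m\}$. For a family $Y$, let $g(Y)$ be the real rank of the submatrix of $\Phi$ with rows $\{z:C_z\in Y\}$ and columns $\{x:I_x\notin Y\}$. Then $g\ge0$ and $g(\emptyset)=g(\Omega)=0$. The number $g(Y)+|\{x:I_x\in Y\}|$ is the dimension of the space spanned by the rows $z$ with $C_z\in Y$ and the unit vectors of the columns $x$ with $I_x\in Y$. This dimension is submodular in $Y$ and the added term is modular. So $g$ is a test function.

\emph{The value $g(D)$.} Since $\sum_{v\in Q}x^{J_v}=x^{J_Q}$, we have
\begin{equation}\label{eq:char}
\Phi_Q(z,x)=\pm(-1)^{x\cdot z'},
\end{equation}
where $z'$ is obtained from $z$ by setting the blocks in $J_Q$ to zero, and the sign does not depend on $x$. For $1\le|Q|\le t$ we have $J_Q\ne\emptyset$, so $z'\notin V^*$. Thus row $z$ of $\Phi$ is the character $x\mapsto(-1)^{x\cdot z}$ plus a combination of characters indexed outside $V^*$. Distinct characters are linearly independent, and hence so are the rows. All $C_z$ lie in $D$ and no $I_x$ does, so $g(D)=\rho^\ell$.

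\emph{The values $g(X_i)$.} Let $i=(v,y)$. On the submatrix defining $g(X_i)$ we have $\varphi(i)\cdot z=1$ and $x^{J_v}=y$. So the factor indexed by $v$ equals $-1$ throughout this submatrix. There the terms $\Phi_Q$ and $\Phi_{Q\cup\{v\}}$ cancel whenever $v\notin Q$ and $|Q|<t$, and only terms with $|Q|=t$ remain. By \eqref{eq:char}, each of these has at most $\rho^{\ell-|J_Q|}\le\rho^{\ell-t}$ distinct rows up to sign. Therefore
\[
g(X_i)\le\binom mt\rho^{\ell-t}\le\Big(\frac{9\cdot10^6\,e}{\rho}\Big)^t\rho^\ell\le2^{-t}\rho^\ell .
\]

The function $h=2^t\rho^{-\ell}g$ satisfies $h(X_i)\le1$ and $h(D)=2^t$. Moreover $|N|\le2^{145}m=Kt$ for an absolute constant $K$. Given $n\ge K$, take $t=\lfloor n/K\rfloor$ and add coloops until there are $n$ elements, keeping the same sets $C_z$ and $I_x$. The new elements have $h(X_i)=0$. The lemma follows with $\varepsilon=1/(2K)$.
\end{proof}

\begin{theorem}\label{thm:lower}
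There is a constant $\varepsilon>0$ such that for all sufficiently large $n$, some monotonic submodular integral game $\Gamma$ with $n$ players and $\gamma(\{i\})=1$ for all $i$ has $\kappa(\ba)\ge2^{\varepsilon n}$ for every rational $\ba\in\mathcal{P}(\Gamma)$. Thus every market whose game has the form $S\mapsto q\gamma(S)+\sum_{i\in S}c_i$ has at least $q\,2^{\varepsilon n}$ owned applicants.
\end{theorem}

\begin{proof}
Take the matroid and the function $h$ from Lemma \ref{lem:matroid}, and let $\gamma$ be the rank function. For any rational PMAS, \eqref{eq:conserve} shows that $f=\sum_ir_i$ is the nullity $f(S)=|S|-\gamma(S)$. This function is integral and $\{f\ge1\}=D$. By Theorem \ref{thm:minmax}, Lemma \ref{lem:sort} and $h\ge0$,
\begin{equation}\label{eq:big}
\kappa(\ba)\ge\sum_i\hat h(r_i)\ge\hat h(f)\ge h(D)\ge2^{\varepsilon n}.
\end{equation}
A market as in the last statement generates $q\ba+\bc$ for some rational $\ba\in\mathcal{P}(\Gamma)$, so its load is at least $2^{\varepsilon n}$.
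\end{proof}

\section{Non-integral PMAS-es of vertex cover games}
\label{sec:star}

Let $\Gamma_n$ be the vertex cover game on the star with $n$ edges, so that every nonempty coalition has cost $1$. Its integral PMAS-es have $\kappa\le n$ by Example \ref{ex:vc}. We first show that the non-integral extreme points of the polytope $\mathcal{P}(\Gamma_n)$ can behave very differently.

\begin{theorem}\label{thm:extreme}
For all sufficiently large $n$, the polytope $\mathcal{P}(\Gamma_{n+1})$ has an extreme point $\ba^*$ with $\kappa(\ba^*)\ge2^{\varepsilon n}/n$, where $\varepsilon$ is the constant of Lemma \ref{lem:matroid}.
\end{theorem}

\begin{proof}
Let $N$, $\gamma$ and $h$ be as in the proof of Theorem \ref{thm:lower}, and order $N$. Put $a_{S,i}=0$ if $i$ is spanned by the earlier elements of $S$, and $a_{S,i}=1$ otherwise. This is a PMAS of $(N,\gamma)$, and its savings $r_i$ take values in $\{0,1\}$.

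Let the star have edge set $N\cup\{o\}$, and define a scheme $\ba'$ as follows. In a nonempty coalition $S$, each $i\in S\cap N$ first pays $a_{S\cap N,i}/n$. The remainder $1-\gamma(S\cap N)/n$ is paid by $o$ if $o\in S$, and is split equally otherwise. The remainder is nonnegative and nonincreasing in $S$, and so is the fraction of it that any given member pays. Hence $\ba'\in\mathcal{P}(\Gamma_{n+1})$.

Define $h'(Y)=h(\{S\subseteq N:S\cup\{o\}\in Y\})$. This is a nonnegative test function with $h'(X_i)\le1$ for $i\in N$ and $h'(X_o)=0$. Let $r'_i$ be the savings of $\ba'$. For $i\in N$, $S\subseteq N$ and $1-1/n<\tau\le1$, we have $r'_i(S\cup\{o\})\ge\tau$ exactly when $r_i(S)=1$. So $\hat h'(r_i')\ge\hat h(r_i)/n$, and \eqref{eq:big} gives
\[
\sum_{i\in N\cup\{o\}}\hat h'(r'_i)\ge2^{\varepsilon n}/n .
\]
Finally, $\ba'$ is a rational convex combination of the extreme points of $\mathcal{P}(\Gamma_{n+1})$, which are rational. On this polytope the savings depend affinely on the scheme. By Lemma \ref{lem:sort}, the displayed bound holds for at least one extreme point, and Theorem \ref{thm:minmax} applies.
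\end{proof}

Near the equal split, on the other hand, no constants are needed. The proof uses the sufficiency part of Theorem \ref{thm:dual} and the following inequality. Let $N=\{1,\dots,n\}$. For $m\le n$ and any integer $k$, put
\[
U^m_k=\{S\in\Omega:|S\cap\{1,\dots,m\}|\ge k\},\qquad
\sigma_m(h)=\sum_{j=1}^m\big(h(X_j)-h(U^m_j)\big).
\]
By Lemma \ref{lem:sort}, $\sigma_m(h)\ge0$ for every test function $h$. Call two families $F,G$ an \emph{$(m,k)$-pair} if $F\cup G=U^m_k$, $F\cap G=U^m_{k+1}$, and membership of $S$ in either family depends only on $S\cap\{1,\dots,m\}$.

\begin{lemma}\label{lem:slice}
Every test function $h$ and every $(m,k)$-pair $F,G$ satisfy
\[
h(F)+h(G)\le h(U^m_k)+h(U^m_{k+1})+2\sigma_m(h).
\]
\end{lemma}

\begin{proof}
We use induction on $m$. If $k\le0$ or $k\ge m$, then $\{F,G\}=\{U^m_k,U^m_{k+1}\}$ and the claim is clear. This covers $m=1$. So let $1\le k\le m-1$, and write $U'_j=U^{m-1}_j$, $P=U'_k$ and $X=X_m$.

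Put $F_0=\{S:S\setminus\{m\}\in F\}$ and $F_1=\{S:S\cup\{m\}\in F\}$, and define $G_0,G_1$ likewise. Then $F_0,G_0$ form an $(m-1,k)$-pair and are contained in $P$, while $F_1,G_1$ form an $(m-1,k-1)$-pair and contain $P$. Consider the test functions
\[
h_0(Y)=h(Y\cap P),\qquad h_1(Y)=h(Y\cup P)-h(P).
\]
We have $h_0+h_1\le h$, with equality on every $U'_j$. Hence $\sigma_{m-1}(h_0)+\sigma_{m-1}(h_1)\le\sigma_{m-1}(h)$. Apply the induction hypothesis to $h_0$ with the first pair and to $h_1$ with the second. Adding the results gives
\begin{equation}\label{eq:s1}
h(F_0)+h(G_0)+h(F_1)+h(G_1)\le h(U'_{k-1})+2h(U'_k)+h(U'_{k+1})+2\sigma_{m-1}(h).
\end{equation}
Since $F_0\subseteq F_1$, we have $F=F_0\cup(X\cap F_1)$. Submodularity, applied to $X,F_1$ and then to $F_0,X\cap F_1$, gives
\begin{equation}\label{eq:s2}
h(F)+h(X\cap F_0)+h(X\cup F_1)\le h(F_0)+h(F_1)+h(X).
\end{equation}
The same holds for $G$.

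Form a list consisting of $U'_0=\Omega$, $U'_m=\emptyset$ and two copies of each of $U'_1,\dots,U'_{m-1}$. Replace its four entries $U'_{k-1},U'_k,U'_k,U'_{k+1}$ by $X\cap F_0$, $X\cup F_1$, $X\cap G_0$, $X\cup G_1$, and call the result $\mathcal{L}$. By \eqref{eq:s1} and \eqref{eq:s2},
\[
h(F)+h(G)+\sum_{Y\in\mathcal{L}}h(Y)\le h(\Omega)+2\sum_{j=1}^mh(X_j).
\]
The indicators of the entries of $\mathcal{L}$ sum to $1+2\sum_{j\le m}\one_{X_j}-\one_{U^m_k}-\one_{U^m_{k+1}}$. Lemma \ref{lem:sort} therefore gives
\[
\sum_{Y\in\mathcal{L}}h(Y)\ge h(\Omega)+2\sum_{j=1}^mh(U^m_j)-h(U^m_k)-h(U^m_{k+1}).
\]
The last two inequalities prove the lemma.
\end{proof}

\begin{theorem}\label{thm:ball}
Let $\ba\in\mathcal{P}(\Gamma_n)$ be rational, and suppose that $\big|a_{S,i}-1/|S|\big|\le1/(5n^3)$ whenever $i\in S$. Then $q\ba$ is generated by a market for some positive integer $q$.
\end{theorem}

\begin{proof}
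Write $\eta=1/(5n^3)$ and $U_k=U^n_k$. Here $w_i=1$ for all $i$. We verify \eqref{eq:main} for an arbitrary test function $h$. By \eqref{eq:conserve}, subtracting a modular function $Y\mapsto\sum_{S\in Y}\mu_S$ from $h$ changes both sides equally. The greedy algorithm \cite{Edmo70} gives a modular function that is at most $h$ and agrees with $h$ on any prescribed chain. So we may assume that $h\ge0$ and that $h(U_k)=0$ for all $k$. In particular $\hat h(\gamma)=h(U_1)=0$.

Put $\sigma=\sum_ih(X_i)$. Every family $F$ with $U_{k+1}\subseteq F\subseteq U_k$ belongs to an $(n,k)$-pair, so $h(F)\le2\sigma$ by Lemma \ref{lem:slice}. Also $h(X_i\cap F)\le h(X_i)+h(F)$, since $h$ is submodular and nonnegative.

For $S\ni i$, the saving $r_i(S)$ is within $\eta$ of $1-1/|S|$. The intervals of radius $\eta$ around the points $1-1/k$, $1\le k\le n$, are disjoint. Let $0<\tau\le1-1/n+\eta$. If $\tau$ lies in none of these intervals, then $\{r_i\ge\tau\}=X_i\cap U_k$ for some $k$, and $h$ is at most $h(X_i)$ on this family. If $\tau$ lies in the $k$th interval, then $\{r_i\ge\tau\}=X_i\cap F$ with $U_{k+1}\subseteq F\subseteq U_k$, and $h$ is at most $h(X_i)+2\sigma$ on this family. For larger $\tau$ the level set is empty. Integrating and summing over $i$, we obtain
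\[
\sum_i\hat h(r_i)\le\Big(1-\frac1n+\eta\Big)\sigma+n\cdot2n\eta\cdot2\sigma\le\sigma .
\]
So \eqref{eq:main} holds, and Theorem \ref{thm:dual} applies.
\end{proof}

Theorem \ref{thm:ball} does not follow by mixing the integral PMAS-es of \cite{XFD20}. For a lottery over linear orders, the Block-Marschak sum $\sum_{S\ni i}(-1)^{|S|-1}a_{S,i}$ is the probability that $i$ is ranked last \cite{BlocMars60}, so it lies in $[0,1]$. Within the neighborhood in Theorem \ref{thm:ball}, this sum can be moved by $(2^{n-1}-1)/(5n^3)$, which exceeds $1$ for large $n$.

\section{Concluding remarks}
\label{sec:ending}

Up to scaling and additive constants, stable matchings generate every rational PMAS of every game. With scaling alone, they generate exactly the nonnegative rational schemes that satisfy \eqref{eq:main} for all test functions. The gap between the two classes, measured by the load, can be exponential for submodular games and for vertex cover games.

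These results are structural and do not give efficient algorithms. Theorems \ref{thm:exact} and \ref{thm:dual} reduce the existence of a market to a finite integer or linear program, but its size is doubly exponential in $n$. The lower bounds allow any number of residents and positions. They concern players who own applicants, and we make no claim about models in which a player may control arbitrary edges of the market.

Three questions remain open. The constant $\varepsilon$ in Theorem \ref{thm:lower} is very small, and we do not know the correct exponent. We do not know whether an integral scheme satisfying \eqref{eq:main} for all test functions can require a scale $q>1$. Finally, we do not know whether every monotonic submodular game is within a constant factor of a multiple of a stable matching game.

\end{document}
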